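# A Nonlinear Coupling Approach to Distributed Linear Quadratic Control of Underactuated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether linear coupling is the best diffusive coupling for the distributed linear quadratic control problem. We consider identical stabilizable agents $(A,B)$ with independent inputs on a connected undirected graph. We assume that $\operatorname{rank}[B\ \ AB]>\operatorname{rank}B$, which holds for all controllable agents with fewer inputs than states. We first show that one smooth memoryless nonlinearity, applied to the relative states of neighbors, makes every connected graph with a given number of nodes imitate a prescribed all-to-all linear consensus law, to any accuracy on a given ball of initial states. Consequently, a strict cost bound can be guaranteed on such a ball by diffusive coupling if and only if it can be guaranteed by centralized control. The test is a single Riccati inequality in which the algebraic connectivity does not appear. Linear gains can be worse by an unbounded factor, already for double integrators, and the rank condition cannot be dropped. The couplings we construct are very steep, and no robustness is claimed for them.

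**Index Terms.** Distributed control, linear quadratic control, nonlinear diffusive coupling, suboptimality, consensus.

## I. Introduction

In this paper, we examine how much performance a network of identical linear agents loses by using diffusive coupling. Each agent measures only the differences between its own state and those of its neighbors. These differences and the inputs are weighted in a quadratic cost. Jiao, Trentelman and Camlibel [1] proposed to look for a law $u_i=\sum_{j\in\mathscr N_i}K(x_i-x_j)$ that yields consensus and keeps the cost below a prescribed number $\gamma$. In the journal version [2], the bound is required for all initial states in a ball of given radius. Their sufficient condition deteriorates as the ratio $\lambda_N/\lambda_2$ of the extreme nonzero Laplacian eigenvalues grows.

This formulation fixes a scale, through the radius and the bound, so there is no reason for the best coupling to be linear. We therefore ask which bounds can be met by
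$$u_i=\sum_{j\in\mathscr N_i}\phi(x_i-x_j),$$
where $\phi$ is a smooth nonlinear function, the same on all edges. Such a law has no memory, clock, agent labels or additional communication.

Earlier work on the cost of distributed control mostly concerns linear laws. Further suboptimal designs are given in [3] and [4], and limitations of local linear feedback in large networks are established in [5]. In [6] and [7], the centralized cost is approached by enlarging the communication radius as the tolerance shrinks. In [8], centrally computed time-varying weights let a sparse graph reproduce, at a final time, the state transition map of a denser one.

Several ideas behind our construction come from other settings. Gradient couplings are standard in passivity-based coordination [9], and edge-wise funnel coupling [10] confines relative outputs by time-varying barriers. Integral sliding mode control [11] enforces a nominal motion from the initial time onward, using a controller state. Potentials with small but steep wiggles are known to pin gradient flows [12]. In stochastic decentralized control, nonlinear strategies can beat linear ones [13], even by an unbounded factor [14], [15]. To our knowledge, it has not been shown before that memoryless nearest-neighbor coupling can approach the centralized worst-case cost on general connected graphs.

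For stabilizable agents with $B$ of full column rank, our contributions are as follows.

1. If $\operatorname{rank}[B\ \ AB]>\operatorname{rank}B$, then a single coupling makes all connected undirected graphs on $N$ nodes reach consensus globally, and imitate a prescribed all-to-all linear consensus law on a given ball. Both states and inputs are approximated in $L^2(0,\infty)$ (Theorem 7).
2. Under the same condition, we give a necessary and sufficient condition for a strict cost bound to be achievable on a ball. It is the same as for centralized control (Theorem 9).
3. For exponentially unstable agents, every linear gain has worst-case cost at least of order $\lambda_N/\lambda_2$ (Theorem 12). For unstable scalar agents, which violate the rank condition, nonlinear couplings also lose an unbounded factor on hypercubes (Theorem 13).

Section II states the problem. Section III treats a single linear system, and Section IV applies the results to networks. Section V compares linear and nonlinear coupling for double integrators, and Section VI concludes.

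## II. Notation and Problem Formulation

### A. Notation

The Euclidean norm and the induced matrix norm are written $|\cdot|$. The norm and inner product of $L^2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $L^2(0,T)$ is $\|\cdot\|_T$. A bold letter denotes a block diagonal repetition, for example $\mathbf A=I_N\otimes A$. We put $\Pi=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$.

All graphs are simple, undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathscr N_i$, and the Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The edge set $\mathscr E$ contains both orientations of every link, so it has at most $M:=N^2$ elements.

For $x=(x_1^\top,\dots,x_N^\top)^\top$ and $a=(i,j)\in\mathscr E$, we write $y_a=x_i-x_j$. Let $\mathscr X=\{x:\sum_ix_i=0\}$. On $\mathscr X$ we have $x_i=\frac1N\sum_j(x_i-x_j)$, and connectedness gives
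$$|x|^2\le N^3\max_{a\in\mathscr E}|y_a|^2,\qquad x\in\mathscr X.\tag{1}$$

### B. Problem Formulation

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i=1,\dots,N,\tag{2}$$
with joint initial state $x_0$. We always assume that $(A,B)$ is stabilizable and $\operatorname{rank}B=m$. For given $Q\ge0$ and $R>0$, the cost is that of [1],
$$J=\int_0^\infty x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u\ dt.\tag{3}$$

**Definition 1.** A *coupling* is an odd, infinitely differentiable, globally Lipschitz map $\phi:\mathbb R^n\to\mathbb R^m$. It defines the control law
$$u_i=\sum_{j\in\mathscr N_i}\phi(x_i-x_j).\tag{4}$$
It *achieves consensus* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all $x_0\in\mathbb R^{nN}$. The resulting cost is denoted by $J(\phi,x_0)$.

The linear coupling $\phi(y)=Ky$ gives the law $u=(L\otimes K)x$ of [1], [2].

**Problem 1.** Given $r>0$ and $\gamma>0$, find a coupling that achieves consensus and satisfies $J(\phi,x_0)<\gamma$ whenever $|x_0|\le r$.

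We will solve this problem under the condition
$$\operatorname{rank}[B\ \ AB]>m.\tag{5}$$
It says that $\operatorname{im}B$ is not $A$-invariant. In particular, it holds if $(A,B)$ is controllable and $m<n$.

Since $\phi$ is odd, $\sum_iu_i=0$. Hence the disagreement $\xi=(\Pi\otimes I_n)x$ is itself a solution of the controlled network, with the same input and cost as $x$. It therefore suffices to study solutions in $\mathscr X$.

## III. Orbit Constraints for Linear Systems

In this section, we consider one system $\dot y=Ay+Bu$, which will later describe an edge. Write $A_F=A+BF$. We show that a trajectory along which sufficiently many Lyapunov functions of $A_F$ are nonincreasing must solve $\dot y=A_Fy$, apart from pauses.

### A. Rest states

Assume (5), and let $C$ be a matrix of full row rank with $\ker C=\operatorname{im}B$. Then $CA_F=CA$ for all $F$. The states at which an input can hold the system at rest form the subspace
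$$\mathscr S=\ker CA.$$
We call $F$ *regular* if $A_F$ is Hurwitz and, for each $y\ne0$, we have $e^{A_Ft}y\in\mathscr S$ for at most countably many $t\in\mathbb R$.

**Lemma 2.** *If (5) holds, then the regular gains are dense in the set of all $F$ for which $A_F$ is Hurwitz.*

*Proof.* In suitable coordinates,
$$B=\begin{pmatrix}0\\I_m\end{pmatrix},\qquad C=\begin{pmatrix}I_{n-m}&0\end{pmatrix},\qquad A_F=\begin{pmatrix}A_{11}&A_{12}\\F_1&F_2\end{pmatrix},$$
where $F_1,F_2$ can be assigned freely. By (5), $A_{12}\ne0$. Every nonzero row vector is cyclic for some matrix, so $F_2$ can be chosen to make $(A_{12},F_2)$ observable. Then $(C,A_F)$ is observable. Since unobservability is an algebraic condition, $(C,A_F)$ is observable for a dense set of $F$.

If, in addition, $A_F$ is Hurwitz and $y\neq0$, then $A_Fy\ne0$. The analytic function $CAe^{A_Ft}y=Ce^{A_Ft}A_Fy$ is then not identically zero, and so has at most countably many zeros. ∎

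### B. Lyapunov functions that determine the motion

Fix a regular $F$, and choose state coordinates in which
$$A_F+A_F^\top<0.\tag{6}$$
For $y\ne0$ there is a unique $\tau(y)\in\mathbb R$ such that $\theta(y):=e^{A_F\tau(y)}y$ has norm one. By the implicit function theorem, $\tau$ and $\theta$ are smooth on $\mathbb R^n\setminus\{0\}$. For $\ell\in\mathbb Q^n$, define
$$V_\ell(y)=\tau(y)+\ell^\top\theta(y),\qquad V_\ell(0)=-\infty.$$
This function is continuous with values in $[-\infty,\infty)$, and tends to $\infty$ as $|y|\to\infty$. Along $\dot y=A_Fy$, the point $\theta$ is constant and $\tau$ decreases at unit rate. Thus
$$\nabla V_\ell(y)^\top A_Fy=-1,\qquad y\ne0.\tag{7}$$

**Lemma 3.** *Let $y:[0,\infty)\to\mathbb R^n$ be locally absolutely continuous, with $C\dot y=CAy$ almost everywhere. Suppose that $V_\ell(y(t))$ is nonincreasing for every $\ell\in\mathbb Q^n$. Then, almost everywhere,*
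$$\dot y=A_Fy-A_Fd,\qquad d(t):=\begin{cases}y(t),&y(t)\in\mathscr S,\\0,&y(t)\notin\mathscr S.\end{cases}\tag{8}$$

*Proof.* If $y$ reaches zero, it stays there, and (8) holds from then on. Consider the interval on which $y\ne0$. For $s<t$ in this interval and all $\ell\in\mathbb Q^n$,
$$\ell^\top\big(\theta(y(t))-\theta(y(s))\big)\le\tau(y(s))-\tau(y(t)).$$
Hence $\theta(y(t))$ equals a constant $\theta_0$, and $y(t)=e^{-A_F\tau(y(t))}\theta_0$. Differentiating gives $\dot y=\mu A_Fy$ for a scalar function $\mu$. Multiplying by $C$ gives $(\mu-1)CAy=0$, so $\mu=1$ at almost all times with $y\notin\mathscr S$.

By regularity, the orbit of $\theta_0$ has at most countably many points in $\mathscr S$. The derivative of $y$ vanishes almost everywhere on each level set of $y$. Therefore $\dot y=0$ at almost all times with $y\in\mathscr S$, which proves (8). ∎

**Remark 4.** For a double integrator, a curve in the phase plane determines the speed at which it is traversed, except where the velocity is zero. Lemma 3 generalizes this fact. A coupling thus needs only to keep each edge on its orbit, and to prevent long pauses in $\mathscr S$.

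## IV. Nonlinear Coupling Design for Linear Multi-Agent Systems

In this section, we construct a coupling that performs these two tasks, and then use it to solve Problem 1.

### A. Construction of the coupling

Assume (5), and let $F$ be regular and satisfy (6). With a smooth potential $W:\mathbb R^n\to\mathbb R$ we associate
$$\widehat W(x)=\sum_{a\in\mathscr E}W(y_a),\qquad \phi_W(y)=-B^\top\big(\nabla W(y)-\nabla W(-y)\big).$$
If $W$ has a bounded Hessian, then $\phi_W$ is a coupling, and (4) reads $u=-\mathbf B^\top\nabla\widehat W(x)$.

The network can be written as $\dot x=\mathbf A_Fx+\mathbf B(u-\mathbf Fx)$. Hence any smooth function $Z(x)$ satisfies
$$\dot Z=\nabla Z^\top\mathbf A_Fx-u_Z^\top(u-\mathbf Fx),\qquad u_Z:=-\mathbf B^\top\nabla Z.\tag{9}$$

Fix $N$, a radius $r>0$ and an accuracy $\eta\in(0,1)$. Fix also a smooth function $\sigma$ that is $0$ on $[-\infty,0]$, is $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Our potential has two parts.

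*The first part prevents long pauses.* Put
$$g=\int_0^\infty|e^{A_Ft}A_F|\,dt,\qquad c=N^3(1+|F|^2)\max\{1,\,2g^2/\eta^2\}.\tag{10}$$
For $\delta>0$, define
$$\beta(y)=c|y|^2\Big[1-\sigma\Big(\frac{|CAy|^2}{\delta}-1\Big)\,\sigma\big(4r^2+1-|y|^2\big)\Big],\qquad W_0(y)=\int_0^\infty\beta(e^{A_Ft}y)\,dt.$$
Then $0\le\beta(y)\le c|y|^2$, and
$$\beta(y)=c|y|^2\quad\text{if }\ |CAy|^2\le\delta\ \text{ or }\ |y|^2\ge4r^2+1.\tag{11}$$
Every derivative of $\beta$ of order at least two is bounded, so $W_0$ is smooth with a bounded Hessian. Moreover, $W_0(0)=0$, $W_0(y)>0$ for $y\ne0$, and $\nabla W_0(y)^\top A_Fy=-\beta(y)$.

By (6), the ball $|y|\le2r$ is forward invariant under $e^{A_Ft}$. On this ball, $\beta$ decreases as $\delta\downarrow0$, with limit zero outside $\mathscr S$. By regularity and dominated convergence, $W_0$ decreases to zero pointwise on the ball, and by Dini's theorem it does so uniformly. We fix $\delta$ such that $W_0\le\eta/M$ there. Then, for every graph,
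$$\widehat W_0(x)\le\eta\qquad\text{if }|x|\le r.\tag{12}$$

*The second part keeps the edges on their orbits.* It consists of low, steep steps along level sets of the functions $V_\ell$. Fix an enumeration $(\ell_p,b_p)_{p\ge1}$ of $\mathbb Q^n\times\mathbb Q$, and let $f_p=V_{\ell_p}-b_p$. For each integer $k\ge1$, define
$$W_k(y)=W_0(y)+\sum_{p=1}^kh_p\,\sigma\Big(\frac{f_p(y)}{w_p}\Big),\qquad h_p=\frac1{k(5M)^p}.\tag{13}$$

The widths $w_p$ also depend on $k$, and are chosen successively. Let
$$s_0=\min\Big\{\sigma'(s):\ \tfrac1{4M}\le\sigma(s)\le1-\tfrac1{4M}\Big\}>0.$$
Given $w_1,\dots,w_{p-1}$, let $u^{<p}(x)$ be the input generated by $W_0$ and the first $p-1$ steps. Let $G_p$ be the maximum of $|u^{<p}(x)-\mathbf Fx|$ over $|x|\le k$ and over the finitely many graphs on $N$ nodes. Choose $w_p$ such that
$$0<w_p\le\frac1k,\qquad \frac{h_ps_0}{w_p}>\frac{G_p^2}{4}.\tag{14}$$

Each step vanishes near $y=0$ and is constant for large $|y|$. Thus $\phi_k:=\phi_{W_k}$ is a coupling, and it does not depend on the graph. Also,
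$$0\le\widehat W_k-\widehat W_0\le1/k.\tag{15}$$
By (7), each step is nonincreasing along $\dot y=A_Fy$. Therefore (9) shows that, under $\phi_k$,
$$\frac{d}{dt}\widehat W_k\le-\sum_a\beta(y_a)-u^\top(u-\mathbf Fx)\le-\sum_a\beta(y_a)-\tfrac12|u|^2+\tfrac12|\mathbf Fx|^2.\tag{16}$$

Finally, let $\rho_2=\sqrt{N^3(4r^2+1)}$, and choose $\rho_1>0$ with $2\rho_1|CA|\le\sqrt\delta$. Suppose that $x\in\mathscr X$ and that $|x|\le\rho_1$ or $|x|\ge\rho_2$. By (1), (10) and (11), an edge with the largest $|y_a|$ satisfies $\beta(y_a)=c|y_a|^2\ge(1+|F|^2)|x|^2$. Hence, for solutions in $\mathscr X$,
$$\frac{d}{dt}\widehat W_k\le-|x|^2\qquad\text{whenever }|x|\le\rho_1\text{ or }|x|\ge\rho_2.\tag{17}$$

### B. Imitation of all-to-all coupling

An edge that descends a step produces a large input, which might push another edge up a different step. The ordering of heights and widths prevents this. Earlier steps exert too little force to overcome step $p$, and later steps store too little energy. The next lemma makes this precise by counting the edges above a step.

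**Lemma 5.** *Let $p\le k$, and let $x$ be a solution under $\phi_k$ with $|x|\le k$ on $[s,t]$. Then*
$$\#\{a:f_p(y_a(t))\ge1/k\}\le\#\{a:f_p(y_a(s))>0\}.\tag{18}$$

*Proof.* Put $H_q(x)=\sum_a\sigma(f_q(y_a)/w_q)$ and $Z=\sum_{q=p}^kh_qH_q$. Since $0\le H_q\le M$ and $M\sum_{q>p}h_q\le h_p/4$, we have
$$H_p\le Z/h_p\le H_p+\tfrac14.$$
Let $j$ be the right-hand side of (18). Then $Z/h_p\le j+\frac14$ at time $s$.

Suppose that there is a first time in $(s,t]$ at which $Z/h_p=j+\frac12$. At that time $\dot Z\ge0$ and $j+\frac14\le H_p\le j+\frac12$. If every summand of $H_p$ were at distance less than $\frac1{4M}$ from $\{0,1\}$, then $H_p$ would be at distance less than $\frac14$ from an integer. So some edge satisfies $\sigma'(f_p(y_a)/w_p)\ge s_0$. Since $u=u^{<p}+u_Z$, it follows from (7), (9) and (14) that
$$\dot Z\le-\frac{h_ps_0}{w_p}-|u_Z|^2+|u_Z|G_p\le-\frac{h_ps_0}{w_p}+\frac{G_p^2}4<0.$$
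This is a contradiction. Hence $H_p<j+\frac12$ at time $t$. Each edge counted on the left of (18) contributes $1$ to $H_p$, which proves the claim. ∎

We now let $k\to\infty$, keeping $W_0$ fixed.

**Lemma 6.** *Fix a graph. For infinitely many $k$, let $x^k$ be a solution in $\mathscr X$ under $\phi_k$, with $|x^k(0)|\le\rho_2$. Then there is a subsequence along which each $x^k(t)$ tends to zero as $t\to\infty$, and $x^k$ converges to a function $x$ both locally uniformly and in $L^2(0,\infty)$. With $x^F(t)=e^{\mathbf A_Ft}x(0)$, the limit satisfies*
$$\|x-x^F\|^2\le\eta^2\big(\widehat W_0(x(0))+\|x^F\|^2\big).\tag{19}$$

*Proof.* *Step 1: Compactness.* By (2) and (16), solutions under $\phi_k$ satisfy
$$\frac d{dt}\big(\widehat W_k+|x|^2\big)\le-\tfrac14|u|^2+\big(\tfrac12|F|^2+2|A|+4|B|^2\big)|x|^2.$$
By (15) and Gronwall's inequality, on each interval $[0,T]$ the states $x^k$ are uniformly bounded and their inputs are bounded in $L^2$. Thus $\dot x^k$ is bounded in $L^2(0,T)$. By Arzelà–Ascoli, weak compactness and a diagonal argument, a subsequence converges locally uniformly to a locally absolutely continuous function $x$ with values in $\mathscr X$.

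The relations $C\dot y_a=CAy_a$ pass to the limit in integrated form. Integrating (16) and using (15), we also obtain
$$\int_0^T\sum_a\beta(y_a)\,dt\le\widehat W_0(x(0))+\tfrac12|F|^2\|x\|_T^2.\tag{20}$$

*Step 2: Monotonicity on each edge.* Fix $\ell\in\mathbb Q^n$ and put $\psi_a(t)=V_\ell(y_a(t))$. Let $s<t$ and $b\in\mathbb Q$, and choose $p$ with $(\ell_p,b_p)=(\ell,b)$. Lemma 5 applies for all large $k$. For such $k$, the inequality $\psi_a(t)>b$ implies $f_p(y^k_a(t))\ge1/k$, and $\psi_a(s)<b$ implies $f_p(y^k_a(s))<0$. Therefore
$$\#\{a:\psi_a(t)>b\}\le\#\{a:\psi_a(s)\ge b\}.$$
As $b\in\mathbb Q$ is arbitrary, the $j$-th largest of the numbers $\psi_a(t)$ is nonincreasing in $t$, for every $j$.

Suppose that $\psi_a(s)<\psi_a(t)$ for some edge $a$ and some $s<t$. By continuity, there are $M+1$ increasing times at which $\psi_a$ takes strictly increasing values. At two of these times, $\psi_a$ has the same rank among the edges, with ties broken arbitrarily. This contradicts the monotonicity just established. Hence every $\psi_a$ is nonincreasing.

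*Step 3: The error bound.* By Lemma 3, $\dot y_a=A_Fy_a-A_Fd_a$, and (11) gives $c|d_a|^2\le\beta(y_a)$. By Young's convolution inequality, $\|y_a-y_a^F\|_T\le g\|d_a\|_T$. Using (1), (20) and then (10), we find
$$\begin{aligned}\|x-x^F\|_T^2&\le\frac{N^3g^2}{c}\Big(\widehat W_0(x(0))+|F|^2\|x^F\|^2+|F|^2\|x-x^F\|_T^2\Big)\\&\le\frac{\eta^2}2\Big(\widehat W_0(x(0))+\|x^F\|^2+\|x-x^F\|_T^2\Big).\end{aligned}$$
Since $\eta<1$, rearranging and letting $T\to\infty$ gives (19).

*Step 4: The tails.* By (19), $x\in L^2(0,\infty)$. So there are times $T_j\to\infty$ with $x(T_j)\to0$. Let
$$\omega=\min\{\widehat W_0(z):z\in\mathscr X,\ |z|=\rho_1\}>0.$$
Take $T=T_j$ with $j$ so large that $|x(T)|<\rho_1$ and $\widehat W_0(x(T))<\omega$. For large $k$, we then have $|x^k(T)|<\rho_1$ and $\widehat W_k(x^k(T))<\omega$. By (15) and (17), $x^k$ cannot reach the sphere of radius $\rho_1$ after time $T$, and
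$$\int_T^\infty|x^k|^2\,dt\le\widehat W_k(x^k(T)).$$
For fixed $k$, the derivative $\dot x^k$ is bounded, so Barbalat's lemma gives $x^k(t)\to0$. Furthermore,
$$\limsup_{k\to\infty}\|x^k-x\|^2\le2\widehat W_0(x(T))+2\int_T^\infty|x|^2\,dt.$$
The right-hand side tends to zero as $j\to\infty$. ∎

The all-to-all law $u=(\Pi\otimes F)x$ produces the disagreement $\xi^F(t)=e^{\mathbf A_Ft}\xi(0)$ and the input $\mathbf F\xi^F$. The following theorem shows that any connected graph can approximate both.

**Theorem 7.** *Assume (5). Let $A+BF$ be Hurwitz, and let $N\ge2$, $r>0$ and $\epsilon>0$. There is a coupling that, on every connected undirected graph with $N$ nodes, achieves consensus and satisfies*
$$\|\xi-\xi^F\|+\|u-\mathbf F\xi^F\|<\epsilon\qquad\text{whenever }|\xi(0)|\le r.\tag{21}$$

*Proof.* The pair $(\xi^F,\mathbf F\xi^F)$ depends continuously in $L^2$ on the stabilizing gain $F$, uniformly for $|\xi(0)|\le r$. By Lemma 2, we may therefore take $F$ regular. A change of state coordinates affects $r$ and $\epsilon$ only by constant factors, so we may assume (6). We work in $\mathscr X$, where $x=\xi$, and use the couplings $\phi_k$ with $\eta$ to be chosen at the end.

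Let $c_0=2+\sup_{|x(0)|\le r}\|x^F\|$. We claim that, for all large $k$ and all graphs on $N$ nodes, the following statements hold:

- Every solution with $|x(0)|\le\rho_2$ tends to zero.
- Every solution with $|x(0)|\le r$ satisfies $\|x-x^F\|\le c_0\eta$.

Otherwise, one graph would have counterexamples $x^k$ for infinitely many $k$. Along the subsequence given by Lemma 6, these tend to zero, so they must violate the second statement. Their limit then satisfies $|x(0)|\le r$ and $\|x-x^F\|\ge c_0\eta$. But (12) and (19) give $\|x-x^F\|\le\eta(1+\|x^F\|)<c_0\eta$. This proves the claim.

Fix such a $k$. Since $\widehat W_k\ge0$, inequality (17) forces every solution in $\mathscr X$ to enter the ball of radius $\rho_2$. Hence $\phi_k$ achieves consensus.

It remains to estimate the input. Let $|x(0)|\le r$, and put $z=x-x^F$ and $v=\mathbf Fx$. The implied constants below depend only on $A,B,F$ and $r$. We know that $\|z\|=O(\eta)$ and $\|x\|=O(1)$. Integrating the two inequalities in (16), and using (12) and (15) with $k\ge1/\eta$, gives
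$$\|u\|^2\le4\eta+\|v\|^2,\qquad\langle u,u-v\rangle\le2\eta.$$
In particular, $\|\dot v\|=O(1)$.

Let $B^+$ be a left inverse of $B$. Then $u-v=\mathbf B^+(\dot z-\mathbf A_Fz)$. Since $z(0)=0$ and $z(t),v(t)\to0$, integration by parts gives
$$\langle v,u-v\rangle=-\langle\dot v,\mathbf B^+z\rangle-\langle v,\mathbf B^+\mathbf A_Fz\rangle=O(\eta).$$
Consequently,
$$\|u-v\|^2=\langle u,u-v\rangle-\langle v,u-v\rangle=O(\eta).$$
As $\|v-\mathbf Fx^F\|=O(\eta)$, a sufficiently small $\eta$ yields (21). ∎

### C. Suboptimal control design

We now apply Theorem 7 to the cost (3). The design uses only the number of agents and an upper bound $L_N$ on $\lambda_N$.

**Theorem 8.** *Assume (5), and let $N\ge2$, $L_N>0$ and $\gamma>0$. Let $P>0$ satisfy*
$$A^\top P+PA-PBR^{-1}B^\top P+L_NQ<0.\tag{22}$$
*Then there is a coupling $\phi$ that, on every connected undirected graph with $N$ nodes and $\lambda_N\le L_N$, achieves consensus and satisfies $J(\phi,x_0)<\gamma$ whenever*
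$$x_0^\top(\Pi\otimes P)x_0\le\gamma.\tag{23}$$

*Proof.* With $F=-R^{-1}B^\top P$, inequality (22) becomes
$$A_F^\top P+PA_F+L_NQ+F^\top RF<0.$$
Hence $A_F$ is Hurwitz, and
$$Y:=\int_0^\infty e^{A_F^\top t}(L_NQ+F^\top RF)e^{A_Ft}\,dt<P.$$
Choose $\mu\in(0,1)$ with $Y\le\mu P$. Under (23), the cost of the pair $(\xi^F,\mathbf F\xi^F)$ is at most $\mu\gamma$, and $\xi(0)$ lies in a fixed ball. Apply Theorem 7 to that ball. Since $\sqrt J$ is a seminorm of $(\xi,u)$,
$$\sqrt{J(\phi,x_0)}\le\sqrt{\mu\gamma}+\epsilon\sqrt{\max\{L_N|Q|,\,|R|\}}.$$
This is less than $\sqrt\gamma$ for small $\epsilon$. ∎

For the converse, we recall a standard fact [16]. For $\epsilon>0$, the equation
$$A^\top P+PA-PBR^{-1}B^\top P+\lambda_NQ+\epsilon I_n=0\tag{24}$$
has a unique solution $P_\epsilon>0$, which is nondecreasing in $\epsilon$. Thus $X:=\lim_{\epsilon\downarrow0}P_\epsilon\ge0$ exists and solves (24) with $\epsilon=0$.

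**Theorem 9.** *Assume (5), fix a connected undirected graph, and let $r,\gamma>0$. The following statements are equivalent.*

1. *Problem 1 has a solution.*
2. *For every $x_0$ with $|x_0|\le r$, some input function, subject to no information constraint, gives $J<\gamma$ and $x_i(t)-x_j(t)\to0$ for all $i,j$.*
3. *There is a matrix $P>0$ such that*
$$A^\top P+PA-PBR^{-1}B^\top P+\lambda_NQ<0,\qquad r^2P<\gamma I_n.$$

*Moreover, with the infimum taken over all couplings that achieve consensus,*
$$\inf_\phi\ \sup_{|x_0|\le r}J(\phi,x_0)=r^2|X|.\tag{25}$$

*Proof.* Statement 3 implies statement 1 by Theorem 8, and statement 1 clearly implies statement 2.

Assume statement 2. Let $\zeta$ be a unit eigenvector of $L$ for $\lambda_N$. Choose $y_0$ with $|y_0|=r$ and $y_0^\top Xy_0=r^2|X|$, and take the input provided for $x_0=\zeta\otimes y_0$. Then $\bar x=(\zeta^\top\otimes I_n)x$ and $\bar u=(\zeta^\top\otimes I_m)u$ satisfy $\dot{\bar x}=A\bar x+B\bar u$ and $\bar x(0)=y_0$. Since $\zeta\perp\mathbf 1_N$, we also have $\bar x(t)\to0$. Completing the square gives
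$$\gamma>J\ge\int_0^\infty\lambda_N\bar x^\top Q\bar x+\bar u^\top R\bar u\ dt=y_0^\top Xy_0+\big\|R^{1/2}(\bar u+R^{-1}B^\top X\bar x)\big\|^2.$$
Hence $\gamma>r^2|X|$. This inequality in turn implies statement 3, with $P=P_\epsilon$ for small $\epsilon$. All three statements are thus equivalent to $\gamma>r^2|X|$, which proves (25). ∎

**Remark 10.** The best case of the linear design in [1, Theorem 10 and Remark 11] requires
$$A^\top P+PA-\frac{4\lambda_2\lambda_N}{(\lambda_2+\lambda_N)^2}PBR^{-1}B^\top P+\lambda_NQ<0.$$
Under (5), Theorem 8 replaces the eigenvalue factor by $1$. Theorem 9 shows that no control architecture can do better on a ball.

**Remark 11.** Equation (25) concerns the worst initial state in the ball. It does not assert near-optimality for each initial state. That stronger conclusion does hold if $Q>0$ and the weight $L\otimes Q$ in (3) is replaced by $\Pi\otimes Q$. The centralized optimal law is then of the form $(\Pi\otimes F)x$, and Theorem 7 applies to it directly.

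### D. The roles of nonlinearity and of the rank condition

The value (25) stays bounded over graphs of bounded degree. The following elementary estimate shows that linear couplings need not have this property.

**Theorem 12.** *Suppose that $A$ has an eigenvalue with positive real part. There is $\alpha>0$, depending only on $A,B,R$, such that every linear coupling that achieves consensus satisfies*
$$\sup_{|x_0|\le r}J\ge\alpha r^2\frac{\lambda_N}{\lambda_2}.$$

*Proof.* Diagonalizing $L$ shows that $\phi(y)=Ky$ achieves consensus only if $A+\lambda_iBK$ is Hurwitz for all $i\ge2$. By continuity of eigenvalues, $\lambda_2|K|\ge k_0$ for some $k_0>0$ depending only on $A,B$. So $\bar K=\lambda_NK$ satisfies $|\bar K|\ge k_0\lambda_N/\lambda_2\geq k_0$.

The worst-case cost is at least $r^2|Y|$, where
$$(A+B\bar K)^\top Y+Y(A+B\bar K)+\lambda_NQ+\bar K^\top R\bar K=0.$$
This equation gives
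$$\lambda_{\min}(R)\,|\bar K|^2\le2|Y|\,\big(|A|/k_0+|B|\big)\,|\bar K|,$$
and the claim follows. ∎

Next, we show that Theorem 9 is false without (5).

**Theorem 13.** *Let $n=m=1$, $A>0$ and $B=R=1$, and let the graph be the hypercube of dimension $D$. Every coupling that achieves consensus satisfies*
$$\sup_{|x_0|\le r}J(\phi,x_0)\ge\tfrac12ADr^2,$$
*whereas the centralized worst-case cost is $\big(A+\sqrt{A^2+2DQ}\big)r^2$.*

*Proof.* The centralized value follows by diagonalizing $L$, whose largest eigenvalue is $2D$, and solving the scalar Riccati equation for each mode.

Label the nodes by $s\in\{-1,1\}^D$. The states $x_s=\frac12s_1y$ form an invariant line, on which $\dot y=Ay+2\phi(y)$. Consensus therefore requires $\phi(y)<-Ay/2$ for all $y>0$.

The states $x_s=\frac12s_1\cdots s_Dy$ form another invariant line. On it, $\dot y=Ay+2D\phi(y)$, $|u_s|=D|\phi(y)|$ and $|x|^2=Ny^2/4$. From $y_0>0$, the solution decreases to zero with $|\dot y|\le2D|\phi(y)|$. Hence
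$$J\ge ND^2\int_0^\infty\phi(y)^2\,dt\ge\frac{ND}2\int_0^{y_0}|\phi(y)|\,dy\ge\frac{NDAy_0^2}8=\frac{AD}2|x_0|^2.$$
Taking $|x_0|=r$ completes the proof. ∎

**Remark 14.** One scalar filter per edge removes the need for (5). Let $b$ be a column of $B$, and append to agent $i$ the state $\dot\chi_i=-\chi_i+b^\top x_i$ with $\chi_i(0)=0$. The extended pair satisfies (5), because $b^\top B\ne0$. It is stabilized by $(F\ \ 0)$ whenever $A_F$ is Hurwitz. The differences $\chi_i-\chi_j$ are obtained by filtering $x_i-x_j$. With these filters, the conclusions of Theorems 7–9 therefore hold without (5).

## V. Illustrative Example

Consider $N$ double integrators on a path, with
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I_2,\qquad R=1,\qquad r=1.$$
Condition (5) holds. The relevant eigenvalues are $\lambda_2=2-2\cos(\pi/N)$ and $\lambda_N=2+2\cos(\pi/N)<4$.

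With $\lambda_N$ replaced by $4$ and $\epsilon=0$, the positive definite solution of (24) is
$$\begin{pmatrix}4\sqrt2&2\\2&2\sqrt2\end{pmatrix}.$$
Its norm is $3\sqrt2+\sqrt6<6.7$. By Theorem 8, Problem 1 with $\gamma=6.7$ has a solution for every $N$.

Now take any linear gain $K=-(k_1\ \ k_2)$. Consensus requires $k_1,k_2>0$. The mode with eigenvalue $\lambda$ satisfies $\ddot q+\lambda k_2\dot q+\lambda k_1q=0$, and its input is $\ddot q$. From $(q,\dot q)=(0,1)$ we obtain
$$\|q\|^2=\frac1{2\lambda^2k_1k_2},\qquad\|\ddot q\|^2=\frac{k_1}{2k_2}+\frac{\lambda k_2}2,$$
and from $(q,\dot q)=(1,0)$ we obtain $\|\ddot q\|^2=\lambda k_1^2/(2k_2)$. The worst-case cost $\Gamma$ therefore satisfies
$$\Gamma\ge\frac1{2\lambda_2k_1k_2},\qquad\Gamma\ge\frac{\lambda_Nk_2}2,\qquad\Gamma\ge\frac{\lambda_Nk_1^2}{2k_2}.$$
The last two inequalities give $k_1,k_2\le2\Gamma/\lambda_N$. The first then yields
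$$\Gamma\ge\frac12\Big(\frac{\lambda_N^2}{\lambda_2}\Big)^{1/3}\sim\Big(\frac2{\pi^2}\Big)^{1/3}N^{2/3}.$$
Thus no linear gain meets the bound $6.7$ when $N\ge40$. For $N=1000$, every linear gain has worst-case cost above $58$.

## VI. Conclusion

We have determined the least worst-case quadratic cost that memoryless diffusive coupling can approach on a ball of initial states. For stabilizable agents with independent inputs that satisfy (5), it equals the centralized value on every connected undirected graph. For these agents, the dependence of the cost on the algebraic connectivity comes from the restriction to linear gains.

Our result is an existence theorem. The coupling depends on the number of agents, the radius and the accuracy. It requires the individual relative states, and not only their sum. Its Lipschitz constant is very large, and we have not considered noise or delays. It remains open how small this constant can be made, and whether one coupling can approach the centralized optimum of (3) at every initial state in a ball simultaneously.
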